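\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\wout}{w^{\mathrm{out}}}
\newcommand{\win}{w^{\mathrm{in}}}
\newcommand{\Dout}{D^{\mathrm{out}}}
\newcommand{\Din}{D^{\mathrm{in}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\CM}{\mathrm{CM}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp Threshold for Separating Preferential Attachment from Fitness in a Snapshot of a Fixed-Node Directed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

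\begin{abstract}
Networks of repeated interactions are often recorded as edge counts without time stamps. Their hubs may reflect preferential attachment (PA) or latent node fitness. We determine when the counts separate these mechanisms in the directed PA model of Li and Wang, with a fixed number $N\ge4$ of nodes, unknown weights, exponent $\alpha\in[0,1)$, and a growing number of edges. A known distance kernel, positive between distinct nodes, is also allowed. The threshold is $\alpha_c=\min\{3/(4-2\sigma^2),5/6\}$, where $\sigma$ is the smallest singular value of the normalized limiting edge matrix. Above $\alpha_c$, an explicit function of one unordered snapshot estimates $\alpha$ consistently. Below $\alpha_c$, the total variation distance between the snapshot and the configuration model with the same degrees and kernel tends to zero. If the weights are drawn from a density and $\alpha<\alpha_c$ almost surely, the snapshot is moreover asymptotically indistinguishable from that of a pure fitness model. Without a distance kernel, the threshold is $3/4$ when self-loops are allowed, and excluding them raises it strictly, to at most $3/\{4-2(N-1)^{-2}\}$.
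\end{abstract}

\begin{IEEEkeywords}
Preferential attachment, node fitness, identifiability, configuration model, nonlinear urns, phase transition.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{lights} between airports, payments between banks, and messages within an organization are repeated directed events on a nearly fixed set of nodes. A few nodes usually carry much of the traffic. Preferential attachment (PA) attributes this to past activity~\cite{ba}, whereas fitness models attribute it to intrinsic differences between nodes~\cite{caldarelli}. The distinction matters because a temporary boost to a node changes its future traffic under the first mechanism only. Often the only data are the numbers of events between each pair of nodes in a reporting period.

Li and Wang~\cite{lw} combine the two mechanisms in a directed model with PA exponent $\alpha$ and spatially correlated latent weights. They observe that every $\alpha<1$ reproduces the same limiting degree proportions after a change of weights, and they conclude that identifying $\alpha$ calls for the edge history. Since their airline data lack this history, they fix $\alpha$ at a reference value. Their recovered weights and the variance of their latent field depend on that choice.

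An argument about limits leaves two possibilities open. The full matrix of counts might reveal $\alpha$ through terms of lower order, or it might contain no further information. We show that both occur and locate the boundary between them. Our results concern $N\ge4$ fixed nodes, $0\le\alpha<1$, a known distance kernel, and a number of edges $T\to\infty$. There are three main contributions.
\begin{enumerate}
\item We find the polynomial order at which the counts depart from their degree-based fit, whenever that order exceeds $\sqrt T$. This happens exactly when $\alpha$ exceeds an explicit threshold $\alpha_c\in[3/4,5/6]$. One snapshot then yields a strongly consistent estimator of $\alpha$, with no knowledge of the weights.
\item We prove that the total variation distance between the snapshot and the configuration model with the same degrees tends to zero below $\alpha_c$ and to one above it.
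\item For weights drawn from a density, we prove that below $\alpha_c$ the degrees do not help either. The whole snapshot is asymptotically indistinguishable from one generated without reinforcement. In the Gaussian-process model of~\cite{lw}, no two exponents in $[0,3/4]$ can be separated consistently from a fixed number of segments.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} states the threshold theorems, Section~\ref{sec:est} draws their consequences for estimation, and Section~\ref{sec:concl} lists what remains open. All proofs are in the supplement.

\section{Related Work}
\label{sec:related}

\subsection{Fitness and Reinforcement}
The difficulty of telling contagion from heterogeneity in count data goes back at least to Feller~\cite{feller}. For growing networks, attachment and fitness can be estimated jointly from temporal data~\cite{pham16}. Snapshot estimators exist for growing PA models without fitness~\cite{wan,pham21}, and Hui and Wang~\cite{hw} separate linear PA from rank-one random graphs through the degrees of the neighbors of hubs. In those models nodes differ in age. Here all nodes are present from the start and each has two free weights, so the limiting degrees place no restriction on $\alpha$.

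\subsection{Fixed-Node PA and the Configuration Model}
For linear attachment without multiplicative weights, the fixed-node PA multigraph conditioned on its degrees is exactly a configuration model. This was noted by Pittel~\cite{pittel} and used by R\'ath and Szak\'acs~\cite{rs} and by Janson and Warnke~\cite[Theorem~2.4]{jw}. It rests on exchangeability of the edge sequence, which fails for nonlinear attachment. Theorem~\ref{thm:cm} determines when the conclusion survives asymptotically in the directed sublinear model. The first-order limits of that model, and the concave potential that we use to obtain them, are due to Li and Wang~\cite{lw}.

\subsection{Fluctuations and Inference for Urns}
Fluctuations of a nonlinear urn change character at $\alpha=1/2$~\cite{kk}, and general limit theorems are available through stochastic approximation~\cite{lp,zhang}. Le Goff and Soulier~\cite{ls} estimate urn parameters from independent ordered paths. Bercu and Laulin~\cite{bl} estimate the memory of the elephant random walk from one ordered path. The critical memory $3/4$ of that walk corresponds to $\alpha=1/2$ here and is a different transition from ours.

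Our proofs borrow Rubin's exponential embedding~\cite{davis}, a martingale argument in the spirit of Pemantle~\cite{pemantle}, Poincar\'e's linearizing coordinates, uniform smoothing of multinomial counts as in Carter~\cite{carter}, and the Hellinger comparison of processes~\cite{js}. We give the arguments in the forms that we need.

\section{Network Model}
\label{sec:model}

\subsection{Segment-Level Specification}
The nodes $1,\ldots,N$ have positive weights $\wout_i,\win_i$ and start without edges. Given the history $\F_t$ of the first $t$ edges, the next edge $(I_{t+1},J_{t+1})$ equals $(i,j)$ with probability
\begin{equation}
\label{eq:pa}
\frac{\wout_i(\Dout_i(t)+1)^\alpha}{\sum_k\wout_k(\Dout_k(t)+1)^\alpha}\cdot
\frac{\varphi_{ij}\win_j(\Din_j(t)+1)^\alpha}{\sum_k\varphi_{ik}\win_k(\Din_k(t)+1)^\alpha},
\end{equation}
where $\Dout$ and $\Din$ are the out- and in-degrees. The following assumption holds throughout.

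\begin{assumption}
\label{ass}
The number $N\ge4$ is fixed and $0\le\alpha<1$. The kernel $\varphi$ is known, with $\varphi_{ij}>0$ for $i\ne j$ and $\varphi_{ii}\ge0$.
\end{assumption}

The choice $\varphi_{ij}=\mathbf 1\{i\ne j\}$ is the model of~\cite{lw}, which we call the \emph{loop-free model}. A positive function of distance gives the geometric extension suggested there. The case $\alpha=0$ is a \emph{pure fitness model}, with independent edges.

A \emph{table} is a real array indexed by the pairs with $\varphi_{ij}>0$. Its \emph{margins} $\partial A$ are its row and column sums. The \emph{snapshot} is the table $A(T)$ of edge counts after $T$ steps, so $\partial A(T)=D(T)=(\Dout(T),\Din(T))$.

\subsection{Limiting Proportions and the Residual}
A \emph{product table} has the form $(\varphi_{ij}r_ic_j)$ with $r,c>0$. If $d$ is the margin vector of a positive table, then exactly one product table $F(d)$ has margins $d$. The map $F$ is smooth and homogeneous of degree one. This is the classical mean parametrization of a log-linear model~\cite{birch}. Define the \emph{residual}
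\begin{equation}
R(A)=A-F(\partial A),
\end{equation}
with $R(A)=0$ when $F(\partial A)$ is undefined.

Let $\Theta$ be the set of margins $\theta=(a,p)$ of positive tables with total one. It is open in an affine space of dimension $2N-2$, and densities on $\Theta$ refer to Lebesgue measure on that space. For $\theta\in\Theta$, write $K=F(\theta)=(\varphi_{ij}r_ic_j)$ and set
\begin{equation}
\label{eq:weights}
\wout_i=a_i^{1-\alpha},\qquad \win_j=c_jp_j^{-\alpha}.
\end{equation}

\begin{proposition}
\label{prop:param}
For each $\alpha$, \eqref{eq:weights} is a diffeomorphism from $\Theta$ onto the pairs of positive weight vectors, each taken up to scale. With these weights, $A(T)/T\to K$ almost surely.
\end{proposition}

For the loop-free model this essentially restates~\cite[Theorems~1--2 and Proposition~3]{lw}. We therefore use $(\alpha,\theta)$ as the parameter. The snapshot always estimates $\theta$ consistently, and the question is what it says about $\alpha$.

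The \emph{configuration model} with degrees $d$ is the law
\begin{equation}
\CM_d(A)\propto\prod_{i,j}\frac{\varphi_{ij}^{A_{ij}}}{A_{ij}!}
\end{equation}
on nonnegative integer tables with margins $d$. In the loop-free case it is the uniform matching of out- and in-stubs, conditioned on having no loops. It involves neither $\alpha$ nor the weights.

\section{Theoretical Properties}
\label{sec:theory}

Let $1=\sigma_1\ge\cdots\ge\sigma_N$ be the singular values of the $N\times N$ matrix $(K_{ij}/\sqrt{a_ip_j})$, and write $\sigma=\sigma(\theta)=\sigma_N$. Define
\begin{equation}
\label{eq:threshold}
\alpha_c(\theta)=\min\Bigl\{\frac{3}{4-2\sigma^2},\,\frac56\Bigr\},\qquad
\beta=\max\{\alpha(2-\sigma^2)-1,\;3\alpha-2\}.
\end{equation}
Then $\beta-1/2$ has the sign of $\alpha-\alpha_c$. The first result shows that $\beta$ is the growth exponent of the residual above the threshold.

\begin{theorem}
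\label{thm:res}
Under Assumption~\ref{ass}, fix $\theta\in\Theta$. The following hold almost surely.

(i) For every $\delta>0$, $|R(A(T))|=O(T^{\max\{\beta,1/2\}+\delta})$.

(ii) If $\alpha>\alpha_c(\theta)$ and $\alpha(1+\sigma^2)\ne1$, then $R(A(T))/T^\beta$ converges to a finite nonzero limit. If $\alpha>\alpha_c(\theta)$ and $\alpha(1+\sigma^2)=1$, the same holds with one of the normalizations $T^\beta$ and $T^\beta\log T$.
\end{theorem}

\begin{remark}[Origin of the threshold]
{\rm At each time the law of the next edge is a product table, but a sum of product tables need not be one. The residual records the covariance over time of the row and column factors. For $\alpha>1/2$ the column factors approach their limits at rate $t^{\alpha-1}$. If the row factors did the same, the residual would have order $T^{2\alpha-1}$ and the threshold would be $3/4$.

When $\sigma>0$, however, the in-degrees adjust to the out-degrees, and the leading fluctuation of the source probability cancels against the target denominator in \eqref{eq:pa}. What remains of the row factor is a linear mode of order $t^{\alpha(1-\sigma^2)-1}$ and a quadratic term of order $t^{2\alpha-2}$. These give the two entries in \eqref{eq:threshold}.}
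\end{remark}

A small residual does not by itself exclude some other informative statistic. The next two theorems do.

\begin{theorem}
\label{thm:cm}
Under Assumption~\ref{ass}, fix $\theta\in\Theta$. Given $D(T)$, draw $A^\circ(T)$ from $\CM_{D(T)}$. Then
\[
\TV\bigl(\law A(T),\law A^\circ(T)\bigr)\longrightarrow
\begin{cases}0,&\alpha<\alpha_c(\theta),\\ 1,&\alpha>\alpha_c(\theta).\end{cases}
\]
\end{theorem}

Below the threshold, the degrees are thus asymptotically sufficient. They still fluctuate on the scale $T^\alpha$ when $\alpha>1/2$, but unknown weights hide this fluctuation completely.

To state this, fix a number $m$ of segments. Draw $(\theta_1,\ldots,\theta_m)$ from a law $\mu$ on $\Theta^m$, and generate conditionally independent networks with parameters $(\alpha,\theta_\ell)$ and deterministic horizons $T_\ell$. Let $\mathsf P_{\alpha,\mu}$ be the joint law of the $m$ snapshots. Call $(\alpha,\mu)$ \emph{subcritical} if $\mu$ has a density and $\alpha<\min_\ell\alpha_c(\theta_\ell)$ holds $\mu$-almost surely.

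\begin{theorem}
\label{thm:mix}
Under Assumption~\ref{ass}, let $(\alpha,\mu)$ and $(\alpha',\mu')$ be subcritical. As $\min_\ell T_\ell\to\infty$ with $m$ fixed,
\[
\TV(\mathsf P_{\alpha,\mu},\mathsf P_{\alpha',\mu'})\longrightarrow\TV(\mu,\mu').
\]
In particular, $\TV(\mathsf P_{\alpha,\mu},\mathsf P_{0,\mu})\to0$.
\end{theorem}

Hence no test does asymptotically better than guessing between subcritical PA and the pure fitness model with the same law of limiting proportions. No smoothness of the density is needed. We next locate the threshold in specific models.

\begin{proposition}
\label{prop:range}
If $\varphi\equiv1$, then $\alpha_c=3/4$. In the loop-free model, $0<\sigma\le1/(N-1)$ for all $\theta$, so
\[
\frac34<\alpha_c(\theta)\le\frac{3}{4-2(N-1)^{-2}},
\]
and equal weights attain the upper bound. For even $N$ there are kernels and weights with $\alpha_c=5/6$.
\end{proposition}

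\begin{corollary}
\label{cor:gp}
Consider two loop-free models with exponents $\alpha,\alpha'\in[0,3/4]$ and a fixed number of segments. In each, let all log-weights be jointly Gaussian with nonsingular covariance. For any tests between them based on the snapshots, the sum of the two error probabilities has a positive lower limit as the horizons diverge.
\end{corollary}

This covers the autoregressive Gaussian-process weights of~\cite{lw} at distinct locations, even when every field parameter is specified under both hypotheses.

\section{Parameter Estimation}
\label{sec:est}

\subsection{Estimation from Terminal Counts}
Fit the product table $F(D(T))$, for example by iterative proportional scaling, and let $\widehat\sigma=\sigma(D(T)/T)$. These are defined for all large $T$. With any norm on tables, set
\begin{equation}
\widehat\beta=\max\Bigl\{\frac12,\frac{\log|R(A(T))|}{\log T}\Bigr\},\qquad
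\widehat\alpha=\min\Bigl\{\frac{1+\widehat\beta}{2-\widehat\sigma^2},\,\frac{2+\widehat\beta}{3}\Bigr\}.
\end{equation}

\begin{corollary}
\label{cor:est}
(i) For every $(\alpha,\theta)$, $\widehat\alpha\to\max\{\alpha,\alpha_c(\theta)\}$ almost surely. If $\alpha>\alpha_c(\theta)$, the error is almost surely $O(1/\log T)$, or $O(\log\log T/\log T)$ when $\alpha(1+\sigma^2)=1$.

(ii) Fix $\alpha\ne\alpha'$ and any sequence of estimators based on $A(T)$. The set of $\theta$ with $\alpha_c(\theta)>\max\{\alpha,\alpha'\}$ at which the estimators are consistent under both $(\alpha,\theta)$ and $(\alpha',\theta)$ has Lebesgue measure zero.
\end{corollary}

Above the threshold, substituting $\widehat\alpha$ and $D(T)/T$ in \eqref{eq:weights} also recovers both weight vectors up to scale.

\subsection{Estimation with Time Stamps}
The following simpler facts show that the obstruction comes from the loss of temporal information. Part~(i) uses a least-squares estimator similar to that of~\cite{bl}.

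\begin{proposition}
\label{prop:time}
Fix $\varepsilon\in(0,1)$ and let $n=\lfloor\varepsilon T\rfloor$.

(i) The ordered history gives an estimator of $\alpha$ that is strongly consistent for all $(\alpha,\theta)$.

(ii) The pair $\Dout(n),\Dout(T)$ gives an estimator that is strongly consistent for all $\alpha>1/2$ and all $\theta$.

(iii) Let $\alpha<1/2$. A test based on $A(n)$ and the ordered edges $n+1,\ldots,T$ whose level under $(0,\theta)$ tends to zero has power tending to zero under $(\alpha,\theta)$.
\end{proposition}

\subsection{Implications for the Airline Analysis}
The two U.S. networks in~\cite{lw} have $71$ and $61$ nodes, so $0.75<\alpha_c<0.7502$ for both, whatever the weights. The exponents $0.2$ and $0.5$ used there lie below this value. Within the model, Corollary~\ref{cor:gp} shows that no method could choose between them consistently from the terminal counts of a fixed number of segments. This supports the decision in~\cite{lw} to fix $\alpha$ and report a sensitivity analysis.

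\section{Concluding Remarks}
\label{sec:concl}

On a fixed node set with a known kernel, a snapshot determines the limiting degree proportions $\theta$ and the number $\max\{\alpha,\alpha_c(\theta)\}$. Below the threshold, and for weights with a density, it carries asymptotically no information beyond $\theta$.

Several questions remain open. We do not determine the limit in Theorem~\ref{thm:cm} at $\alpha=\alpha_c$. The estimator $\widehat\alpha$ converges slowly, and we make no claim about the optimal rate or about accuracy at realistic horizons. The impossibility results keep $N$ and $m$ fixed, and pooling over a growing number of nodes or segments may reveal smaller exponents. Finally, an unrestricted unknown kernel would absorb the residual, while the case of a parametric unknown kernel is not treated here.

\begin{thebibliography}{99}
\bibitem{ba} A.-L. Barab\'asi and R. Albert, ``Emergence of scaling in random networks,'' \emph{Science}, vol.~286, pp.~509--512, 1999.
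\bibitem{caldarelli} G. Caldarelli, A. Capocci, P. De Los Rios, and M. A. Mu\~noz, ``Scale-free networks from varying vertex intrinsic fitness,'' \emph{Phys. Rev. Lett.}, vol.~89, 258702, 2002.
\bibitem{lw} Z. Li and T. Wang, ``Spatial dependence in directed preferential-attachment networks,'' arXiv:2607.17597, 2026.
\bibitem{feller} W. Feller, ``On a general class of `contagious' distributions,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~389--400, 1943.
\bibitem{pham16} T. Pham, P. Sheridan, and H. Shimodaira, ``Joint estimation of preferential attachment and node fitness in growing complex networks,'' \emph{Sci. Rep.}, vol.~6, 32558, 2016.
\bibitem{wan} P. Wan, T. Wang, R. A. Davis, and S. I. Resnick, ``Fitting the linear preferential attachment model,'' arXiv:1703.03095, 2017.
\bibitem{pham21} T. Pham, P. Sheridan, and H. Shimodaira, ``Nonparametric estimation of the preferential attachment function from one network snapshot,'' arXiv:2103.01750, 2021.
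\bibitem{hw} Q. Hui and T. Wang, ``Hub neighbor-degree diagnostics for sparse random graphs,'' arXiv:2607.26624, 2026.
\bibitem{pittel} B. Pittel, ``On a random graph evolving by degrees,'' \emph{Adv. Math.}, vol.~223, pp.~619--671, 2010.
\bibitem{rs} B. R\'ath and L. Szak\'acs, ``Multigraph limit of the dense configuration model and the preferential attachment graph,'' arXiv:1106.2058, 2011.
\bibitem{jw} S. Janson and L. Warnke, ``Preferential attachment without vertex growth: emergence of the giant component,'' arXiv:1904.11861, 2019.
\bibitem{kk} K. Khanin and R. Khanin, ``A probabilistic model for the establishment of neuron polarity,'' \emph{J. Math. Biol.}, vol.~42, pp.~26--40, 2001.
\bibitem{lp} S. Laruelle and G. Pag\`es, ``Nonlinear randomized urn models: a stochastic approximation viewpoint,'' arXiv:1311.7367, 2013.
\bibitem{zhang} L.-X. Zhang, ``Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs,'' arXiv:1602.05708, 2016.
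\bibitem{ls} L. C. Le Goff and P. Soulier, ``Parameter estimation of a two-colored urn model class,'' arXiv:1405.2322, 2014.
\bibitem{bl} B. Bercu and L. Laulin, ``How to estimate the memory of the elephant random walk,'' arXiv:2112.10405, 2021.
\bibitem{davis} B. Davis, ``Reinforced random walk,'' \emph{Probab. Theory Related Fields}, vol.~84, pp.~203--229, 1990.
\bibitem{pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol.~18, pp.~698--712, 1990.
\bibitem{carter} A. V. Carter, ``Deficiency distance between multinomial and multivariate normal experiments,'' \emph{Ann. Statist.}, vol.~30, pp.~708--730, 2002.
\bibitem{js} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{birch} M. W. Birch, ``Maximum likelihood in three-way contingency tables,'' \emph{J. Roy. Statist. Soc. B}, vol.~25, pp.~220--233, 1963.
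\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Deferred Proofs}

Products, quotients, and powers of vectors are taken entrywise. The number $\delta>0$ is arbitrarily small, and $c,C$ are positive constants that may change between lines. Constants in almost-sure bounds may be random. We write $f(t)\simeq f^*t^b$ if $f(t)=f^*t^b+O(t^{b-\eta})$ for some $\eta>0$. Put
\[
\rho=\max\{\alpha(1-\sigma^2),2\alpha-1\},\qquad
\alpha_*=\max\{\alpha,\tfrac12\},\qquad \rho_*=\max\{\rho,\tfrac12\}.
\]
Then $\rho\le\alpha$ and $\beta=\alpha+\rho-1$. Moreover,
\begin{equation}
\label{eq:exps}
\alpha_*+\rho_*-1=\beta\ \text{ if }\rho\ge\tfrac12,\qquad
0\le\alpha_*+\rho_*-1<\tfrac12\ \text{ if }\rho<\tfrac12 .
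\end{equation}

\subsection{Local Form of the Residual and of the Dynamics}

Give tables the inner product $\sum B_{ij}B'_{ij}/K_{ij}$, with norm $\|\cdot\|$. Let $\mathcal L$ be the space of tables with zero margins, and let $\Pi$ be the orthogonal projection onto it. Its orthogonal complement is $\mathcal T=\{(K_{ij}(f_i+g_j))\}$, the tangent space of the product tables at $K$. The derivative of $R$ at $K$ is the identity on $\mathcal L$ and vanishes on $\mathcal T$, so it equals $\Pi$. By smoothness and homogeneity,
\begin{equation}
\label{eq:lin}
R(B+E)=\Pi E+o(\|E\|)\qquad\text{if $B$ is a product table, } B/T\to K,\ E=o(T).
\end{equation}

Let $X(t)=(\Dout(t)+1)/(t+N)$ and $Y(t)=(\Din(t)+1)/(t+N)$. The relative errors
\[
Z=(x,y)=(X/a-1,\;Y/p-1)
\]
lie in $\Hs=\Hs_a\times\Hs_p$, where $\Hs_a$ and $\Hs_p$ are the mean-zero subspaces of $L^2(a)$ and $L^2(p)$. Write $\langle f\rangle=\sum a_if_i$. Define $(Pg)_i=\sum_jK_{ij}g_j/a_i$, with adjoint $(P^*f)_j=\sum_iK_{ij}f_i/p_j$. The map $P:\Hs_p\to\Hs_a$ has singular values $\sigma_2,\ldots,\sigma_N$. Hence $\Lambda=I-PP^*$ is self-adjoint and nonnegative on $\Hs_a$, with largest eigenvalue $1-\sigma^2$.

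By \eqref{eq:pa} and \eqref{eq:weights}, the law of the next edge in state $Z$ is
\begin{equation}
\label{eq:kappa}
\kappa_{ij}(Z)=K_{ij}(1+u_i)(1+v_j),\qquad
1+u=\frac{s}{\langle s\rangle},\quad
1+v=\frac{\langle s\rangle(1+y)^\alpha}{\langle(1+x)^\alpha\rangle},\quad
s=\frac{(1+x)^\alpha}{P\{(1+y)^\alpha\}}.
\end{equation}
Let $\zeta=x-Py$ and $c_\alpha=\alpha(1-\alpha)/2$. Let $q(y)\in\Hs_a$ be the vector $P(y^2)-(Py)^2$ minus its mean. Since
\[
(1+x)^\alpha-P\{(1+y)^\alpha\}=\alpha\zeta+c_\alpha\{P(y^2)-x^2\}+O(|Z|^3),
\]
we obtain
\begin{equation}
\label{eq:uv}
u=\alpha\zeta+c_\alpha q(y)+O(|\zeta||Z|+|Z|^3),\qquad v=\alpha y+O(|Z|^2).
\end{equation}

With $\gamma_t=1/(t+N+1)$, the state satisfies
\begin{equation}
\label{eq:sa}
Z(t+1)=Z(t)+\gamma_t\{H(Z(t))+\epsilon_{t+1}\},
\end{equation}
where the $\epsilon_t$ are bounded martingale differences and $H=(H^x,H^y)$ is given by
\[
H^x=(1+u)(1+Pv)-1-x,\qquad H^y=(1+v)(1+P^*u)-1-y.
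\]
The drift of $\zeta$ is $H^x-PH^y=\Lambda u-\zeta+u\,Pv-P(v\,P^*u)$. By \eqref{eq:uv},
\begin{equation}
\label{eq:zeta}
H^x-PH^y=(\alpha\Lambda-I)\zeta+c_\alpha\Lambda q(y)+O(|\zeta||Z|+|Z|^3).
\end{equation}

Likewise, $H(Z)=(M-I)Z+O(|Z|^2)$ with $MZ=\alpha(x,y+P^*\zeta)$. The subspaces $\{P^*\zeta=0\}$ and $\{(0,y):y\perp\ker P\}$ are complementary in $\Hs$. On the first, $M=\alpha I$. On the second, $M$ acts as $\alpha(I-P^*P)$. Thus $M$ is diagonalizable with eigenvalues in $[0,\alpha]$, and its $\alpha$-eigenspace contains $(Py,y)$ for every $y\in\Hs_p$. We give $\Hs$ a Euclidean norm in which an eigenbasis of $M$ is orthonormal.

\subsection{Proof of Proposition 1 (Parametrization)}

Given weights, \eqref{eq:weights} holds up to scale exactly when $a\propto(\wout)^{1/(1-\alpha)}$ and $p$ is a positive fixed point of
\[
Q_j(Y)=\sum_i a_i\frac{\varphi_{ij}\win_jY_j^\alpha}{\sum_k\varphi_{ik}\win_kY_k^\alpha}.
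\]
For $\alpha=0$ the map $Q$ is constant. For $\alpha>0$, following~\cite{lw}, let $\Phi(Y)=\sum_ia_i\log\sum_k\varphi_{ik}\win_kY_k^\alpha$. This function is strictly concave on the simplex. Its maximum is interior, because its inward derivative is infinite at every boundary point where it is finite. Since $\partial_j\Phi=\alpha Q_j/Y_j$, its critical points are the positive fixed points of $Q$. So \eqref{eq:weights} is a smooth bijection. Its inverse is smooth by the implicit function theorem, because the equation $H=0$ has the invertible linearization $M-I$.

For convergence we may assume $\alpha>0$. The source sequence is the jump sequence of independent birth processes started at one, the $i$th having rate $a_i^{1-\alpha}k^\alpha$ in state $k$. With independent unit exponentials $E_{ik}$, that process reaches $n$ at time
\begin{equation}
\label{eq:rubin}
\tau_i(n)=a_i^{\alpha-1}\sum_{k<n}E_{ik}k^{-\alpha}\sim\frac{(n/a_i)^{1-\alpha}}{1-\alpha}\quad\text{a.s.}
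\end{equation}
Hence $X(t)\to a$.

The next target is therefore $j$ with conditional probability at least $cY_j(t)^\alpha$ for all large $t$. The increments of $\sum_{k\le\Din_j(t)}k^{-\alpha}$ are bounded and eventually have conditional means at least $c(t+N)^{-\alpha}$. L\'evy's conditional Borel--Cantelli lemma gives $\liminf Y_j(t)>0$. Taylor expansion now shows that, up to the terms of an a.s.\ convergent series,
\[
\Phi(Y(t+1))-\Phi(Y(t))=\gamma_t\{g(Y(t))+o(1)\},\qquad g(Y)=\alpha\sum_j\frac{(Q_j(Y)-Y_j)^2}{Y_j}.
\]
Along the trajectory, $g$ is bounded below by a positive constant whenever $\Phi\le\Phi(p)-\delta$. So $\Phi(Y(t))$ exceeds $\Phi(p)-\delta$ infinitely often and eventually stays above $\Phi(p)-2\delta$. Thus $Z(t)\to0$, and the martingale strong law gives $A(T)/T\to K$. \hfill$\blacksquare$

\subsection{Proof of Theorem 1 (Order of the Residual)}

\begin{lemma}
\label{lem:scalar}
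Let $z_{t+1}=z_t+\gamma_t\{(\lambda-1)z_t+f_t+\epsilon_{t+1}\}$ be a scalar recursion with $0\le\lambda<1$ and bounded martingale differences $\epsilon_t$. Almost surely:

(a) If $f_t=O(t^{\nu-1})$, then $z_t=O(t^{\max\{\lambda,\nu,1/2\}-1+\delta})$.

(b) If in addition $\lambda>\max\{\nu,1/2\}$, then $z_t\simeq z^*t^{\lambda-1}$ for a finite $z^*$.

(c) Suppose $f_t\simeq f^*t^{\nu-1}$ with $\nu>1/2$. If $\nu>\lambda$, then $t^{1-\nu}z_t\to f^*/(\nu-\lambda)$. If $\nu=\lambda$, then $t^{1-\nu}z_t-f^*\log t$ converges.
\end{lemma}

\begin{proof}
Let $\varpi_t=\prod_{s<t}\{1-(1-\lambda)\gamma_s\}=ct^{\lambda-1}(1+O(1/t))$. Then
\begin{equation}
\label{eq:voc}
z_t/\varpi_t=z_0+\sum_{s<t}\frac{\gamma_s}{\varpi_{s+1}}(f_s+\epsilon_{s+1}),\qquad
\frac{\gamma_s}{\varpi_{s+1}}=c^{-1}s^{-\lambda}(1+O(1/s)).
\end{equation}
The series $\sum s^{-1/2-\delta}\epsilon_{s+1}$ converges a.s. By Abel summation, the martingale in \eqref{eq:voc} is $O(t^{1/2-\lambda+\delta})$ if $\lambda\le1/2$, and it converges with a tail of that order if $\lambda>1/2$. Summing the terms in $f_s$ gives each claim.
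\end{proof}

Write $u(t),v(t)$ for the values of $u,v$ at $Z(t)$.

\begin{lemma}
\label{lem:rates}
Almost surely, $|Z(t)|+|v(t)|=O(t^{\alpha_*-1+\delta})$ and $|\zeta(t)|+|u(t)|=O(t^{\rho_*-1+\delta})$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:voc} to the eigencoordinates of \eqref{eq:sa}. This gives
\[
|Z(t)|\le Ct^{\alpha_*-1+\delta}+Ct^{\alpha-1}\sum_{1\le s<t}s^{-\alpha}|Z(s)|^2 .
\]
Since $Z(s)\to0$, the quantity $m_t=\max_{s\le t}s^{1-\alpha_*-\delta}|Z(s)|$ satisfies $m_t\le C'+m_t/2$, so it is bounded. Next apply Lemma~\ref{lem:scalar}(a) to \eqref{eq:zeta} in an eigenbasis of $\Lambda$, with $f_t=O(|Z(t)|^2)$. This bounds $\zeta$, and \eqref{eq:uv} bounds $u$ and $v$.
\end{proof}

We must also show that the leading coefficients do not vanish. The quadratic drift can be larger than the noise, so we first remove it by a change of coordinate.

\begin{lemma}
\label{lem:atom}
Let $\ell\ne0$ be a linear functional on $\Hs$ with $\ell M=\lambda\ell$, where $\lambda>\max\{1/2,2\alpha-1\}$. Then $t^{1-\lambda}\ell(Z(t))$ converges a.s.\ to a nonzero limit.
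\end{lemma}

\begin{proof}
Convergence follows from Lemmas~\ref{lem:scalar}(b) and~\ref{lem:rates}.

The field $H$ extends holomorphically to a complex ball around $0$. On a small such ball its flow satisfies $|\phi_s(z)|\le|z|e^{-(1-\alpha-\delta)s}$. Put $f(z)=\ell(H(z)-(M-I)z)=O(|z|^2)$ and
\[
\psi(z)=\lim_{s\to\infty}e^{(1-\lambda)s}\ell(\phi_s(z))=\ell(z)+\int_0^\infty e^{(1-\lambda)s}f(\phi_s(z))\,ds .
\]
The integral converges uniformly because $1-\lambda<2(1-\alpha)$. So $\psi$ is holomorphic and $\psi=\ell+O(|z|^2)$. Also $\psi\circ\phi_s=e^{(\lambda-1)s}\psi$, whence $D\psi\cdot H=(\lambda-1)\psi$. For large $t$ and $Z(t)$ in a smaller real ball $\mathcal U$,
\[
\psi(Z(t+1))=\{1-(1-\lambda)\gamma_t\}\psi(Z(t))+\gamma_t\epsilon'_{t+1}+O(\gamma_t^2),\qquad \epsilon'_{t+1}=D\psi(Z(t))\,\epsilon_{t+1},
\]
with a deterministic constant in the remainder.

Write $\ell(x,y)=\sum a_ig_ix_i+\sum p_jh_jy_j$ with $(g,h)\in\Hs$. At $Z=0$, the conditional variance of $\epsilon'_{t+1}$ is the variance of $g_I+h_J$ for $(I,J)\sim K$. If it vanished, $g_i+h_j$ would be constant over $i\ne j$, forcing $g=h=0$. Hence the conditional variance is at least $c$ on $\mathcal U$, if $\mathcal U$ is small. When $Z(t)\notin\mathcal U$, let $\epsilon'_{t+1}$ be an independent random sign, included in the filtration.

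Let $W_t=\psi(Z(t))/\varpi_t$. Its limit $W_\infty$ is a positive multiple of the limit in the statement. On the event $\mathcal B_t=\{Z(s)\in\mathcal U\text{ for all }s\ge t\}$,
\[
W_\infty=W_t+\Sigma_t+O(t^{-\lambda}),\qquad \Sigma_t=\sum_{s\ge t}\gamma_s\epsilon'_{s+1}/\varpi_{s+1}.
\]
Given $\F_t$, the sum $\Sigma_t$ has mean zero and variance at least $ct^{1-2\lambda}$. By Burkholder's inequality its fourth moment is at most $Ct^{2-4\lambda}$. The Paley--Zygmund inequality for $(W_t+\Sigma_t)^2$ yields
\[
\Prob\bigl(|W_t+\Sigma_t|\ge ct^{1/2-\lambda}\mid\F_t\bigr)\ge c\qquad\text{on }\{Z(t)\in\mathcal U\}.
\]
The events $\mathcal B_t$ increase to an event of probability one, so $\Prob(\mathcal B_t\mid\F_t)\to1$ a.s. Therefore $\liminf_t\Prob(W_\infty\ne0\mid\F_t)\ge c$ a.s. L\'evy's zero--one law gives $W_\infty\ne0$ a.s.
\end{proof}

\begin{lemma}
\label{lem:lead}
(a) If $\alpha>1/2$, then $Z(t)\simeq(x^*,y^*)t^{\alpha-1}$ a.s. The entries of $y^*$ are a.s.\ distinct, and $x^*$ has a density on $\Hs_a$.

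(b) If $\rho>1/2$, then a.s.\ $u(t)/\{t^{\rho-1}L(t)\}\to u^*$ for some nonzero $u^*\in\Hs_a$. Here $L(t)=1$, except that $L(t)$ may be $\log t$ when $\alpha(1+\sigma^2)=1$.
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:scalar}(b) to the eigencoordinates of $M$ with eigenvalue $\alpha$, and Lemma~\ref{lem:scalar}(a) to the others. This gives the expansion. For $j\ne l$, compose the spectral projection onto the $\alpha$-eigenspace with $(x,y)\mapsto y_j-y_l$. This functional is nonzero because the eigenspace contains every $(Py,y)$. Lemma~\ref{lem:atom} with $\lambda=\alpha$ gives $y_j^*\ne y_l^*$.

Since $\sum k^{-2\alpha}<\infty$, \eqref{eq:rubin} sharpens to $\tau_i(n)=(n/a_i)^{1-\alpha}/(1-\alpha)+V_i+o(1)$. The $V_i$ are independent, and each has a density because it contains an independent exponential summand. The time of the $t$th jump lies between $\tau_i(n)$ and $\tau_i(n+1)$ for $n=a_i(t+N)(1+x_i(t))$, and these two times differ by $o(1)$. Comparing nodes $i$ and $k$ gives $x_i^*-x_k^*=V_k-V_i$. So $x^*=\langle V\rangle-V$ has a density.

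(b) Put $\lambda=\alpha(1-\sigma^2)$. Suppose first that $\lambda>2\alpha-1$, so $\rho=\lambda$. Each coordinate of $\zeta$ in the top eigenspace of $\Lambda$ is a functional covered by Lemma~\ref{lem:atom}. The other coordinates are $o(t^{\lambda-1})$ by Lemma~\ref{lem:scalar}(a). Since $u=\alpha\zeta+O(|Z|^2)$, the claim follows.

Now suppose $\lambda\le2\alpha-1=\rho$. Then $\sigma>0$, so $P$ is invertible. Since $\rho<\alpha$, Lemma~\ref{lem:rates} gives $x^*=Py^*$. Hence $y^*$ has a density.

We claim that the polynomial $q$ is not identically zero. Otherwise, with $\pi_{ij}=K_{ij}/a_i$, the variance of any vector under the law $\pi_{i\cdot}$ would not depend on $i$. Then $\pi_{ij}\pi_{il}=\pi_{kj}\pi_{kl}$ for all $i,k$ and $j\ne l$. Each row has at least three positive entries, and three positive numbers are determined by their pairwise products. So all rows would be equal, contradicting $\sigma>0$. It follows that $q(y^*)\ne0$ a.s.

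By Lemma~\ref{lem:rates} and part (a), the terms of \eqref{eq:zeta} other than the linear one are $\simeq c_\alpha\Lambda q(y^*)t^{\rho-1}$. Let $q_\omega$ and $u_\omega(t)$ be the components of $q(y^*)$ and $u(t)$ in the eigenspace of $\Lambda$ with eigenvalue $\omega$. Lemma~\ref{lem:scalar}(c) and \eqref{eq:uv} give
\[
t^{1-\rho}u_\omega(t)\to\frac{c_\alpha\rho}{\rho-\alpha\omega}\,q_\omega\qquad\text{if }\alpha\omega<\rho .
\]
The only other possibility is $\omega=1-\sigma^2$ with $\alpha(1+\sigma^2)=1$, and then $t^{1-\rho}u_\omega(t)-c_\alpha\rho\,q_\omega\log t$ converges. If that case occurs with $q_\omega\ne0$, take $L(t)=\log t$. Otherwise take $L(t)=1$, and note that $q_\omega\ne0$ for some $\omega$ with $\alpha\omega<\rho$.
\end{proof}

We can now prove the theorem. Let a bar denote the average over $0\le t<T$. By \eqref{eq:kappa},
\begin{equation}
\label{eq:decomp}
A_{ij}(T)=TK_{ij}(1+\bar u_i)(1+\bar v_j)+TK_{ij}(\overline{u_iv_j}-\bar u_i\bar v_j)+\Xi_{ij}(T),
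\end{equation}
where $\Xi$ is a martingale with bounded increments, so $\Xi(T)=O(T^{1/2+\delta})$. The first term is a product table. The second is $O(T^{\alpha_*+\rho_*-1+\delta})$ by Lemma~\ref{lem:rates}. Part (i) follows from \eqref{eq:exps} and \eqref{eq:lin}.

If $\alpha>\alpha_c$, then $\beta>1/2$, and hence $\alpha\ge\rho>1/2$. By Lemma~\ref{lem:lead},
\[
\frac{T(\overline{u_iv_j}-\bar u_i\bar v_j)}{T^\beta L(T)}\longrightarrow
\Bigl(\frac1\beta-\frac1{\alpha\rho}\Bigr)\alpha u_i^*y_j^*
=\frac{(1-\alpha)(1-\rho)}{\rho\beta}\,u_i^*y_j^* .
\]
By \eqref{eq:lin}, it remains to check that $(K_{ij}u_i^*y_j^*)\notin\mathcal T$. Choose $i,k$ with $u_i^*\ne u_k^*$. Since $N\ge4$, we can choose two further nodes $j,l$. Membership in $\mathcal T$ would force $(u_i^*-u_k^*)(y_j^*-y_l^*)=0$, which is false. \hfill$\blacksquare$

\subsection{Gaussian Approximation in Total Variation}

Theorems~\ref{thm:cm} and~\ref{thm:mix} rest on a comparison with a Gaussian chain observed at cubic times.

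Fix one allowed pair. A \emph{jitter} $U$ is a random table whose other entries are independent and uniform on $(-1/2,1/2)$, and whose total is zero. An integer table $A$ with known total is recovered from $A+U$ by rounding. So adding an independent jitter preserves total variation distances. Write $S(T)=A(T)+U$.

Fix an integer $b_0$ and let $B=\lfloor T^{1/3}\rfloor>b_0$. Set $t_b=b^3$ for $b_0\le b<B$ and $t_B=T$. The block lengths $L_b=t_{b+1}-t_b$ are of order $b^2$, uniformly in $T$. With independent jitters, $S_b=A(t_b)+U_b$ is a Markov chain, and $S_B$ has the law of $S(T)$. For a table $S$ with total $t$, put $z(S)=\partial S/(t\theta)-1\in\Hs$. Then $z(S_b)=Z(t_b)+O(1/t_b)$.

The \emph{Gaussian chain} starts from $\widehat S_{b_0}=S_{b_0}$ and follows
\begin{equation}
\label{eq:gauss}
\widehat S_{b+1}=\widehat S_b+L_b\,\kappa(z(\widehat S_b))+\sqrt{L_b}\,G_b,
\end{equation}
where the $G_b$ are independent centered Gaussian tables with covariance $\diag(K)-KK^\top$. It is sent to a cemetery state if a margin is not positive.

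\begin{lemma}
\label{lem:chain}
If $\alpha<5/6$, the total variation distance between the laws of $(S_b)_{b_0\le b\le B}$ and $(\widehat S_b)_{b_0\le b\le B}$ tends to zero as $b_0\to\infty$, uniformly in $T$.
\end{lemma}

\begin{proof}
Let $\mathsf h_b^2$ be one minus the Hellinger affinity between the two transition laws from $S_b$, and write $z=z(S_b)$. We claim that, for $|z|\le c$ and large $b$,
\begin{equation}
\label{eq:hell}
\mathsf h_b^2\le C(b^{-2}+|z|^2).
\end{equation}
We pass from one transition to the other in three steps and use the triangle inequality.

First, we freeze the edge law. Within the block, $|Z(t)-z|\le C/b$, so $|H(Z(t))|\le C(|z|+1/b)$. Summing \eqref{eq:sa} gives
\[
\E\bigl[|Z(t)-z|^2\mid S_b\bigr]\le C\bigl\{(L_b/t_b)^2(|z|+1/b)^2+L_b/t_b^2\bigr\}\le C(b^{-2}|z|^2+b^{-4}).
\]
The relative entropy of $\kappa(Z(t))$ with respect to $\kappa(z)$ is at most $C|Z(t)-z|^2$. By the chain rule, replacing the $L_b$ edges by independent draws from $\kappa(z)$ costs relative entropy at most $C(|z|^2+b^{-2})$, which also bounds the squared Hellinger distance. The increment is now a multinomial table plus $U_{b+1}-U_b$, where $U_b$ is determined by $S_b$.

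Second, we replace the multinomial table plus $U_{b+1}$ by the Gaussian table with the multinomial mean and covariance. At standardized deviation $w$ with $|w|\le L_b^{1/6}$, Stirling's formula shows that the log-ratio of the two densities is $O((1+|w|^3)/\sqrt{L_b})$. Both laws give mass $O(1/L_b)$ to the remaining region. The squared Hellinger distance is thus $O(1/L_b)$.

Third, we remove the bounded shift $U_b$ and replace $\kappa(z)$ by $K$ in the covariance. This costs $O(1/L_b+|z|^2)$ and proves \eqref{eq:hell}.

By Lemma~\ref{lem:rates}, $|z(S_b)|^2=O(b^{-6(1-\alpha_*)+\delta})$ a.s. This is summable because $\alpha<5/6$. So for each $\eta>0$, the event $\mathcal A=\{\sum_b\mathsf h_b^2>\eta\}$ has probability tending to zero under the true chain as $b_0\to\infty$, uniformly in $T$.

Consider a third chain, which uses the Gaussian transition at step $b$ if $\sum_{k\le b}\mathsf h_k^2\le\eta$ and the true transition otherwise. Along every path, the product of its one-step affinities with the true chain is at least $1-\eta$. The square root of the likelihood ratio divided by this product is a mean-one martingale under the true chain. Hence the affinity of the two path laws is at least $1-\eta$, and their distance is at most $\sqrt{2\eta}$. The third chain and the Gaussian chain have the same law off $\mathcal A$. The distance in the statement is therefore at most $\Prob(\mathcal A)+2\sqrt{2\eta}$.
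\end{proof}

Let $G^\perp(\theta)$ be a standard Gaussian element of $\mathcal L$ for the inner product defined by $F(\theta)$. Let $\Gamma_T$ be the Markov kernel that sends margins $d\in T\Theta$ to the law of
\[
F(d)+\sqrt T\,G^\perp(d/T),
\]
and sends other margins to a fixed state. This kernel depends on neither $\alpha$ nor $\theta$.

\begin{lemma}
\label{lem:gres}
If $\alpha<\alpha_c(\theta)$, then $\TV\bigl(\law S(T),\,\{\law\partial S(T)\}\Gamma_T\bigr)\to0$.
\end{lemma}

\begin{proof}
For the norm $\|\cdot\|$, the table $G_b$ is standard Gaussian on the tables with total zero. So $\Pi G_b$ has the law of $G^\perp(\theta)$ and is independent of $G_b^\parallel=G_b-\Pi G_b\in\mathcal T$. The margins of the Gaussian chain depend only on $S_{b_0}$ and the $G_b^\parallel$. Given these, if the chain is not killed, $\widehat S_B$ has the law of $\mathsf m+\sqrt{T-t_{b_0}}\,G^\perp(\theta)$, where
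\[
\mathsf m=S_{b_0}+\sum_bL_b\,\kappa(z_b)+\sum_b\sqrt{L_b}\,G_b^\parallel,\qquad z_b=z(\widehat S_b).
\]

By \eqref{eq:exps} we can choose $\delta$ with $\alpha_*+\rho_*-1+2\delta<1/2$. Let $\mathcal G$ be the event that
\[
|z_b|+|v(z_b)|\le t_b^{\alpha_*-1+\delta}\quad\text{and}\quad|u(z_b)|\le t_b^{\rho_*-1+\delta}\qquad(b_0\le b\le B).
\]
It depends only on the margins. By Lemmas~\ref{lem:rates} and~\ref{lem:chain}, its probability tends to one as $b_0\to\infty$, uniformly in $T$.

Fix a large $b_0$ and work on $\mathcal G$. As in \eqref{eq:decomp}, $\sum L_b\kappa(z_b)$ is a product table asymptotic to $TK$, plus an error $O(T^{\alpha_*+\rho_*-1+2\delta})=o(\sqrt T)$. The last sum in $\mathsf m$ is $O_P(\sqrt T)$ and is annihilated by $\Pi$. So \eqref{eq:lin} gives $\mathsf m-F(\partial\mathsf m)=o_P(\sqrt T)$. Also $\partial\mathsf m/T=\partial\widehat S_B/T\to\theta$.

The conditional law of $\widehat S_B$ and the law $\Gamma_T(\partial\widehat S_B,\cdot)$ are therefore Gaussian on the same affine space, with asymptotically equal covariances and with means that differ by $o_P(\sqrt T)$. Their distance tends to zero in probability on $\mathcal G$. Average over the conditioning, return to the true chain by Lemma~\ref{lem:chain}, and let $b_0\to\infty$.
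\end{proof}

\subsection{Proof of Theorem 2 (Comparison with the Configuration Model)}

Choose $\delta_T\to0$ so that $|D(T)/T-\theta|\le\delta_T$ with probability tending to one. Call a feasible degree vector $d$ with $T$ edges \emph{typical} if $|d/T-\theta|\le\delta_T$.

Since $F(d)$ is a product table, $\CM_d$ is the law of independent Poisson variables with means $F_{ij}(d)$, conditioned on having margins $d$. For fixed $k$, Stirling's formula gives
\begin{equation}
\label{eq:cm}
\CM_d(A)=(1+o(1))\,c_T(d)\exp\{-\|R(A)\|^2/(2T)\},
\end{equation}
uniformly over typical $d$ and $\|R(A)\|\le k\sqrt T$. It also gives $\CM_d(A)\le Cc_T(d)\exp\{-c\|R(A)\|^2/T\}$ for all $A$ with margins $d$. The integer tables with these margins form a translate of a fixed full-rank lattice in $\mathcal L$. Summing \eqref{eq:cm} over it shows $c_T(d)\le CT^{-\dim\mathcal L/2}$. Summing the upper bound then shows that $R(A)/\sqrt T$ is tight under $\CM_d$, uniformly in typical $d$.

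If $\alpha>\alpha_c$, Theorem~\ref{thm:res}(ii) shows that the event $\{\|R\|>\sqrt T\log T\}$ separates $A(T)$ from $A^\circ(T)$.

Let $\alpha<\alpha_c$. Let $\mathcal D_T$ be the set of integer tables with typical margins and $\|R(A)\|\le k\sqrt T$. The measure $\{\law\partial S(T)\}\Gamma_T$ has a density of the form $g_T(\partial S)\,n_T(S)$, where $n_T(S)$ is the Gaussian density of $R(S)$ prescribed by $\Gamma_T$. On the jitter cell of $A\in\mathcal D_T$ we have $R(S)=R(A)+O(1)$. Thus, uniformly on these cells,
\[
n_T(S)=(1+o(1))\,cT^{-\dim\mathcal L/2}\exp\{-\|R(A)\|^2/(2T)\}.
\]
The integral of $g_T(\partial S)$ over the cell depends on $A$ only through $\partial A$. By Lemma~\ref{lem:gres} and \eqref{eq:cm}, there is a function $f_T\ge0$, supported on typical margins, such that
\[
\sum_{A\in\mathcal D_T}\bigl|\Prob(A(T)=A)-\nu_T(A)\bigr|\to0,\qquad \nu_T(A)=f_T(\partial A)\,\CM_{\partial A}(A).
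\]
Both measures give mass at most $\eta_k+o(1)$ to the complement of $\mathcal D_T$, where $\eta_k\to0$ as $k\to\infty$. For $A(T)$ this follows from Lemma~\ref{lem:gres}. For $\nu_T$ it follows from the uniform tightness above and $\nu_T(\mathcal D_T)\le1+o(1)$.

Resampling a table from the configuration model with its own margins is an $\ell^1$ contraction. It fixes $\nu_T$ and maps $\law A(T)$ to $\law A^\circ(T)$. So the distance between these two laws is at most $C\eta_k+o(1)$. Let $k\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem 3 (Random Weights)}

\begin{lemma}
\label{lem:prior}
Let $\alpha<5/6$, and draw $\theta$ from a law $\mu$ with a density on $\Theta$. Then the law of $\partial S(T)/T$ converges to $\mu$ in total variation.
\end{lemma}

\begin{proof}
Realize the Gaussian chains for all $\theta$ with the same independent standard Gaussian tables $g_b$, by setting
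\[
G_{b,ij}(\theta)=\sqrt{K_{ij}}\,g_{b,ij}-K_{ij}\sum_{k,l}\sqrt{K_{kl}}\,g_{b,kl}.
\]
Fix $b_0$ and condition on $S_{b_0}$ and on all the $g_b$. The conditional law of $\theta$ still has a density, because $A(t_{b_0})$ takes finitely many values and the remaining variables are independent of $(\theta,A(t_{b_0}))$. We may assume $|g_b|/b\to0$.

Consider first the infinite chain with $t_b=b^3$ for all $b\ge b_0$. Put $\Delta_b(\theta)=\partial\widehat S_b/t_b-\theta$ and $\eta_b=L_b/t_{b+1}$, which is of order $1/b$. Then \eqref{eq:gauss} gives
\[
\Delta_{b+1}=\Delta_b+\eta_b\bigl\{h(\theta,\Delta_b)+L_b^{-1/2}\,\partial G_b(\theta)\bigr\},\qquad h(\theta,\Delta)=\theta\,H_\theta(\Delta/\theta),
\]
where $H_\theta$ is the drift in \eqref{eq:sa}. The function $h$ is smooth, $h(\theta,0)=0$ for every $\theta$, and $D_\Delta h(\theta,0)$ is similar to $M-I$. Let $\mathcal O$ be the set of $\theta$ for which the chain is never killed and $\Delta_b(\theta)\to0$. The bound in Lemma~\ref{lem:chain} is uniform in $T$, so it extends to the infinite chains. With Proposition~\ref{prop:param} and dominated convergence, it shows that $\Prob(\theta\in\mathcal O)\to1$ as $b_0\to\infty$.

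We claim that $\mathcal O$ is open, and that $\Delta_b$ and its derivative $\dot\Delta_b$ in $\theta$ tend to zero locally uniformly on $\mathcal O$. Fix $\theta_0\in\mathcal O$ and use a Euclidean norm in which $D_\Delta h(\theta_0,0)$ is diagonal. There is $\varepsilon>0$ such that, for $\theta$ near $\theta_0$, $|\Delta|\le\varepsilon$, and large $b$,
\[
|I+\eta_bD_\Delta h|\le1-c\eta_b,\qquad |D_\theta h|\le C|\Delta| .
\]
Choose a large $b_1$ with $|\Delta_{b_1}(\theta_0)|<\varepsilon$. By continuity, for all $\theta$ in a small closed ball around $\theta_0$, the chain survives to $b_1$ and $|\Delta_{b_1}(\theta)|<\varepsilon$. For $b\ge b_1$, induction gives $|\Delta_b|\le\varepsilon$ on this ball, together with
\begin{align*}
|\Delta_{b+1}|&\le(1-c\eta_b)|\Delta_b|+C\eta_b|g_b|/b,\\
|\dot\Delta_{b+1}|&\le(1-c\eta_b)|\dot\Delta_b|+C\eta_b(|\Delta_b|+|g_b|/b).
\end{align*}
Since $\sum\eta_b=\infty$, the claim follows.

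The chain with horizon $T$ differs from the infinite chain only in its last step, which obeys the same bounds. So the map $\Psi_T(\theta)=\partial\widehat S_B/T$ converges to the identity in $C^1$, locally uniformly on $\mathcal O$. On each closed ball in $\mathcal O$ it is eventually injective, with Jacobian tending uniformly to one. By change of variables, the image under $\Psi_T$ of a continuous density supported in such a ball converges to that density in $L^1$. Linear combinations of such densities are dense in $L^1(\mathcal O)$, and taking images is a contraction in total variation. The same convergence therefore holds for the conditional density of $\theta$ restricted to $\mathcal O$.

Averaging over the conditioning gives
\[
\limsup_{T\to\infty}\TV\bigl(\law(\partial\widehat S_B/T),\mu\bigr)\le\Prob(\theta\notin\mathcal O).
\]
Now integrate the bound of Lemma~\ref{lem:chain} over $\theta$ and let $b_0\to\infty$.
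\end{proof}

Let $m=1$ and let $(\alpha,\mu)$ be subcritical. Integrating Lemma~\ref{lem:gres} over $\theta$ and applying Lemma~\ref{lem:prior} shows that $\law S(T)$ is within $o(1)$ of $\{\law(T\theta)\}\Gamma_T$. This measure does not depend on $\alpha$, and $(0,\mu)$ is also subcritical. Removing the jitter gives $\TV(\mathsf P_{\alpha,\mu},\mathsf P_{0,\mu})\to0$.

For general $m$, change the exponent from $\alpha$ to $0$ in one segment at a time. Given the parameters $\theta_k$ of the other segments, $\theta_\ell$ has a density and the $\ell$th snapshot is independent of the others. The case $m=1$ and dominated convergence show that each change costs $o(1)$.

It remains to compare $\mathsf P_{0,\mu}$ with $\mathsf P_{0,\mu'}$. They are the images of $\mu$ and $\mu'$ under the same Markov kernel, so their distance is at most $\TV(\mu,\mu')$. Under them the degree proportions converge weakly to $\mu$ and $\mu'$. Lower semicontinuity of total variation under weak convergence gives the matching lower limit. \hfill$\blacksquare$

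\subsection{Proof of Proposition 2 (Range of the Threshold)}

If $\varphi\equiv1$, then $K$ has rank one and $\sigma=0$.

In the loop-free model $|\det\varphi|=N-1$, so
\[
\sigma_2\cdots\sigma_N=(N-1)\frac{\prod_ir_ic_i}{\sqrt{\prod_ia_ip_i}}>0 .
\]
Since $a_i=r_i\sum_{j\ne i}c_j$, the arithmetic--geometric mean inequality gives $\prod a_i\ge(N-1)^N\prod r_ic_i$. The same bound holds for $\prod p_i$. Hence $0<\sigma^{N-1}\le(N-1)^{-(N-1)}$. For equal weights the normalized matrix is $\varphi/(N-1)$, which has $\sigma=1/(N-1)$.

For even $N$, split the nodes into pairs. Let $\varphi_{ij}=1$ for partners, $\varphi_{ij}=\varepsilon$ for other distinct nodes, and $\varphi_{ii}=0$. With equal weights, the normalized matrix is $\varphi/\{1+(N-2)\varepsilon\}$, which tends to a permutation matrix as $\varepsilon\to0$. So $\sigma^2>1/5$ for small $\varepsilon$, and then $\alpha_c=5/6$. \hfill$\blacksquare$

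\subsection{Proofs of Corollaries 1 and 2}

In Corollary~\ref{cor:gp}, Proposition~\ref{prop:param} shows that $\mu$ and $\mu'$ have positive densities on $\Theta^m$, so $\TV(\mu,\mu')<1$. Both models are subcritical by Proposition~\ref{prop:range}. By Theorem~\ref{thm:mix}, the smallest sum of error probabilities tends to $1-\TV(\mu,\mu')>0$.

For Corollary~\ref{cor:est}(i), the increasing map $\alpha\mapsto\beta$ has inverse $\min\{(1+\beta)/(2-\sigma^2),(2+\beta)/3\}$, which equals $\alpha_c$ at $\beta=1/2$. Theorem~\ref{thm:res} gives $\widehat\beta\to\max\{\beta,1/2\}$, at the stated rates when $\beta>1/2$. Singular values are Lipschitz functions of the matrix, so $\widehat\sigma-\sigma$ is polynomially small by Lemma~\ref{lem:rates}.

If the set in Corollary~\ref{cor:est}(ii) had positive measure, let $\mu$ be uniform on it. By dominated convergence the estimators would separate $\mathsf P_{\alpha,\mu}$ from $\mathsf P_{\alpha',\mu}$, contradicting Theorem~\ref{thm:mix}. \hfill$\blacksquare$

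\subsection{Proof of Proposition 3 (Time Stamps)}

(i) Use the inner product of $L^2(a)$ in this part. Let $\chi_t=e_{I_t}/a-1$, where $e_i$ is the $i$th unit vector. Then $\E[\chi_{t+1}\mid\F_t]=\alpha x(t)+O(|x(t)|^2)$ and $|\chi_t|^2\ge c$. With $k=t+N$,
\[
(k+1)|x(t+1)|^2-k|x(t)|^2=\frac{|\chi_{t+1}|^2+2k\langle x(t),\chi_{t+1}\rangle-k|x(t)|^2}{k+1}.
\]
On the event $\sum|x(t)|^2<\infty$, the series formed from the last two terms converge a.s., while the first diverges. Then $k|x(t)|^2\to\infty$, a contradiction. So $\sum|x(t)|^2=\infty$ a.s., and the martingale strong law gives
\[
\frac{\sum_{t<\tau}\langle x(t),\chi_{t+1}\rangle}{\sum_{t<\tau}|x(t)|^2}\longrightarrow\alpha\qquad(\tau\to\infty).
\]
Take $\tau=\lfloor\log T\rfloor$ and replace $a$ by $X(T)$ throughout. By Lemma~\ref{lem:rates}, both sums change by $o(1)$.

(ii) By Lemma~\ref{lem:lead}(a), $T^{1-\alpha}\{X(T)-X(n)\}\to(1-\varepsilon^{\alpha-1})\,ax^*\ne0$ a.s. Hence $1+\log|X(T)-X(n)|/\log T\to\alpha$.

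(iii) Since $\alpha<1/2$, there is a ball around $0$ in $\Hs$ on which $\langle Z,H(Z)\rangle\le-(1/2+c)|Z|^2$. Let $\tau$ be the first time $t\ge t_0$ at which $Z(t)$ is outside this ball, with $t_0$ so large that $\Prob(\tau<\infty)<\delta$. By \eqref{eq:sa}, $m_t=\E[|Z(t)|^2;\tau>t]$ satisfies $m_{t+1}\le\{1-(1+2c)\gamma_t\}m_t+C\gamma_t^2$ for $t\ge t_0$. Thus $m_t\le C/t$.

Let $\Prob'$ follow \eqref{eq:pa} until time $\tau$ and draw independent edges from $K$ afterwards. Let $\mathbb Q_T$ follow $\Prob'$ until time $n'=\lfloor n/2\rfloor$ and draw independent edges from $K$ afterwards. On the first $T$ edges, the relative entropy of $\Prob'$ with respect to $\mathbb Q_T$ is at most $C\sum_{n'\le t<T}m_t=O(1)$.

Under $\mathbb Q_T$, the bound on $m_t$ gives $A(n')-n'K=O_P(\sqrt T)$, and $A(n)-A(n')$ is an independent multinomial table. Fix $k$ and suppose that $A(n')$ and $A(n)$ are within $k\sqrt T$ of $n'K$ and $nK$. By Stirling's formula, the conditional probability of the value of $A(n)$ is then at most $C_k$ times its probability under $(0,\theta)$. The later edges have the same law in both models.

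Therefore observable events whose probability vanishes under $(0,\theta)$ also have vanishing probability under $\mathbb Q_T$. The entropy bound extends this to $\Prob'$. Their probability under $(\alpha,\theta)$ is then at most $\delta+o(1)$, and $\delta$ is arbitrary. \hfill$\blacksquare$

\end{document}
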